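# The Worst-Case Expected Size of an ε-Pareto Archive under Random Insertion Order and Bounded-Density Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The archiver ArchiveUpdate2 of Schütze, Laumanns, Coello Coello, Dellnitz and Talbi stores $O(\epsilon^{-k})$ points for $k$ objectives, although $O(\epsilon^{-(k-1)})$ points suffice to approximate the Pareto front. We determine how much of this excess survives when the search is random. Consider 1-Lipschitz problems on $[0,1]^n$, with $n\ge k\ge2$ fixed, and generators, possibly adaptive, whose conditional densities lie between two fixed positive constants. As $\epsilon\to0$, the expected limit size of the archive is, in the worst case over this class, of order $\epsilon^{-1}\sqrt{\log(1/\epsilon)}$ for $k=2$ and of order $\epsilon^{-(k-1)}\log(1/\epsilon)$ for $k\ge3$. We also obtain matching upper and lower bounds for sufficiently large finite populations inserted in random order, without any Lipschitz assumption.

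**Key-words:** multi-objective optimization, archiving, ε-dominance, random order, records.

## 1 Introduction

A stochastic search algorithm for a continuous multi-objective problem can retain only finitely many of the points it generates. The archiving strategy decides which ones, and thereby determines both the quality of the result and the memory that is needed.

Archivers based on ε-dominance were introduced in [6]. For continuous problems, Schütze et al. [10] analyze two of them. The first accepts a candidate only if no stored point approximately dominates it. Its archive has $O(\epsilon^{-(k-1)})$ members, but these need not approach the Pareto set. The second, ArchiveUpdate2, also accepts every candidate that dominates a stored point. Under suitable assumptions its members do converge to Pareto points. However, they can move close together and make room for new members, and the size bound in [10] is of order $\epsilon^{-k}$. We refer to [9] and [7] for surveys, and to [5] for a grid-based archiver of fixed size.

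The bound $\epsilon^{-k}$ allows the candidates to arrive in any order, and Section 5.2 of [10] remarks that the insertion order affects which points are kept. This suggests a question that we have not found in the literature: *how large can the archive become if the problem is as unfavorable as possible, but the order is left to chance?*

The aim of this paper is to answer this question up to constant factors. Suppose that the range of each objective is less than $N$ times its acceptance threshold, that $N$ is large, and that $T\ge N^k$ candidates are inserted in random order. We show that the largest possible expected archive size is

$$\Theta\big(N\min\{N,\sqrt{\log T}\}\big)\quad\text{for }k=2,\qquad \Theta\big(N^{k-1}\min\{N,\log T\}\big)\quad\text{for fixed }k\ge3 .$$

Thus the order $N^k$ requires $\exp(\Theta(N^2))$ candidates for two objectives, but only $\exp(\Theta(N))$ for three or more. The upper bounds extend to adaptive generators whose conditional densities are bounded above and below. For Lipschitz problems they then hold for the entire infinite run, with $\log T$ replaced by $\log(1/\epsilon)$. This is attained under uniform sampling, on problems that depend on $\epsilon$ and have at least $k$ variables.

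The closest probabilistic work concerns records [8]. The successive replacements of a single stored point are the chain records of Gnedin [3], and Lemma 3.4 is a version of the stick-breaking estimate underlying that theory. Our task is to control many such chains, which are created by one rule and merged by another. For $k=2$ we measure their movement by counting level crossings, a standard device that is used for random-order sorting in [2]. For $k\ge3$ we route them along a dyadic hierarchy of lines that resembles the road network of Aldous [1].

## 2 Background

Let $Q\subset\mathbb R^n$ be compact and let $F=(f_1,\dots,f_k):Q\to\mathbb R^k$ be continuous, with $k\ge2$. All objectives are minimized. Inequalities between vectors, including strict ones, hold in every component, and $\mathbf 1=(1,\dots,1)$. Distances and Lipschitz constants refer to the maximum norm.

**Definition 2.1** A vector $y\in\mathbb R^k$ *dominates* $y'$, written $y\prec y'$, if $y\le y'$ and $y\neq y'$. For a vector $\epsilon>0$, it *$\epsilon$-dominates* $y'$ if $y-\epsilon\prec y'$.

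ArchiveUpdate2 uses $\epsilon/3$-dominance. We normalize this threshold by setting

$$G_i:=3\,(f_i-\min_Q f_i)/\epsilon_i ,$$

and fix an integer $N\ge2$ with $G(Q)\subset[0,N)^k$. Let $x_1,x_2,\dots$ be the candidates in the order in which the archiver examines them, and let $y_t:=G(x_t)$. We identify stored points with their images. Starting from $A_0=\emptyset$, Algorithm 3 of [10] then acts as follows.

> **Algorithm 1** (ArchiveUpdate2, one candidate)
>
> **if** no $a\in A_{t-1}$ satisfies $a-\mathbf 1\prec y_t$, **or** some $a\in A_{t-1}$ satisfies $y_t\prec a$
>
> **then** $A_t:=\{y_t\}\cup\{a\in A_{t-1}: y_t\not\prec a\}$
>
> **else** $A_t:=A_{t-1}$

The rule is invariant under translations of the image space. In this notation, the known size bound gives the following.

**Theorem 2.2** ([10], Theorem 4.3) For every sequence of candidates and every $t$, we have $|A_t|\le N^k$.

**Definition 2.3**

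(a) A *cell* is a set $z+[0,1)^k$ with $z\in\{0,\dots,N-1\}^k$. Its *height* is $\min_i z_i$.

(b) Two cells belong to the same *diagonal* if their corners $z$ differ by a multiple of $\mathbf 1$.

(c) The candidate $y_t$ is a *birth* if it is inserted and no member is removed in step $t$.

Each diagonal has exactly one cell of height zero, so the number $W$ of diagonals satisfies
$$W\le kN^{k-1}.$$
If $y$ and $y'$ lie on the same diagonal and $y$ lies in a lower cell, then $y<y'$. The archive grows only at births.

## 3 The Search Process

We first collect some deterministic properties of Algorithm 1. Parts (a)–(d) are essentially contained in [10].

**Lemma 3.1**

(a) Distinct members of $A_t$ are incomparable with respect to $\le$.

(b) If $a\in A_s$ and $t\ge s$, then some $a'\in A_t$ satisfies $a'\le a$.

(c) If $s\le t$, then some $a\in A_t$ satisfies $a\le y_s+\mathbf 1$.

(d) Every cell contains at most one birth.

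(e) If $y_t$ is a birth, then no earlier candidate lies in a lower cell of the same diagonal.

*Proof:* We prove (a) by induction. If $a\le y_t$ for some $a\in A_{t-1}$, then both acceptance conditions fail. If $y_t$ is accepted, all members that it dominates are removed. This gives (a).

Members are removed only in favor of a dominating point, which gives (b). Statement (c) holds for $t=s$ by the acceptance rule, and for $t>s$ by (b).

If $y_t$ is a birth, then no $a\in A_{t-1}$ satisfies $a<y_t+\mathbf 1$. An earlier birth in the same cell would provide such an $a$ by (b). An earlier candidate in a lower cell of the diagonal would provide one by (c). This proves (d) and (e). ∎

By (d), the sequence $|A_t|$ is eventually constant. We denote its limit by $s_\infty$.

The convergence results of [10] assume that every neighborhood in $Q$ is eventually visited with probability one. This assumption places no restriction on any finite initial part of the run. We use one of the following two conditions instead.

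**Definition 3.2**

**(R)** *Random order.* Given the multiset $\{x_1,\dots,x_T\}$, its elements arrive in uniformly random order. In this case we set $\kappa:=1$.

**(D)** *Bounded densities.* There are a probability measure $\mu$ on $Q$ and constants $0<\lambda\le1\le\Lambda$ such that, almost surely,
$$\lambda\,\mu(U)\le P(x_t\in U\mid x_1,\dots,x_{t-1})\le\Lambda\,\mu(U)$$
for all $t$ and all Borel sets $U$. In this case we set $\kappa:=\Lambda/\lambda$.

In both cases we write $H_T:=\kappa(1+\ln T)$.

**Remarks 3.3**

(a) Independent samples from any distribution satisfy both conditions with $\kappa=1$.

(b) Condition (D) allows the generator to use the archive. For example, on $Q=[0,1]^n$ it may select a parent by any rule and apply a nondegenerate Gaussian mutation of fixed covariance, conditioned on remaining in $Q$. The resulting $\kappa$ can be large. Step sizes tending to zero are not covered.

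Randomness enters our finite-time upper bounds only through the next lemma.

**Lemma 3.4** Assume (R) or (D). Let $g:Q\to\mathbb R\cup\{\infty\}$ be measurable, and let $\theta_t\in[-\infty,\infty)$ be a measurable function of $x_1,\dots,x_{t-1}$. Call $t$ a *hit* if $g(x_t)\le\theta_t$. Suppose that $\theta_t<g(x_s)$ whenever $s<t$ and $s$ is a hit. Then the expected number of hits in $\{1,\dots,T\}$ is at most $H_T$.

*Proof:* Let $\gamma_t$ be the minimum of $g(x_s)$ over the hits $s\le t$, with $\min\emptyset=\infty$. Then $\theta_t<\gamma_{t-1}$, and $\gamma_t=g(x_t)$ if $t$ is a hit.

*Case (R).* Condition on the multiset of candidates. Let $q_t$ be the number of candidates that remain after step $t$ and satisfy $g<\gamma_t$. Put $h(q):=\sum_{i=1}^q1/i$. The sequence $h(q_t)$ is nonnegative and nonincreasing, and it starts at a value of at most $1+\ln T$.

Given the past and a hit at time $t$, the point $x_t$ is uniform among the $u\le q_{t-1}$ remaining candidates with $g\le\theta_t$. Sort these by $g$. If $x_t$ is the $j$-th, then $q_t\le j-1$. Hence the conditional expectation of $h(q_{t-1})-h(q_t)$ is at least
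$$h(u)-\frac1u\sum_{j=1}^{u}h(j-1)=1 .$$
Summation over $t$ gives the claim.

*Case (D).* Define
$$\Gamma(c):=\mu\{g<c\},\qquad \psi(v):=\ln\max\{1,Tv\},\qquad \Psi_t:=\psi(\Gamma(\gamma_t)).$$
Then $0\le\Psi_t\le\Psi_{t-1}\le\ln T$. Condition on $x_1,\dots,x_{t-1}$, and let $U:=\{g\le\theta_t\}$ and $u:=\mu(U)$. For $x\in U$ we have $\Gamma(g(x))\le u\le\Gamma(\gamma_{t-1})$.

For $0<v<u$, let $c$ be the smallest real number with $\mu\{g\le c\}\ge v$. Then $c\le\theta_t$ and $\Gamma(c)\le v$, so that
$$\mu\{x\in U:\Gamma(g(x))\le v\}\ge v .$$
It follows that
$$
\begin{aligned}
E(\Psi_{t-1}-\Psi_t\mid x_1,\dots,x_{t-1})
&\ge\lambda\int_U\big(\psi(u)-\psi(\Gamma(g(x)))\big)\,d\mu(x)\\
&=\lambda\int_0^u\psi'(v)\,\mu\{x\in U:\Gamma(g(x))\le v\}\,dv\\
&\ge\lambda\int_0^u v\,\psi'(v)\,dv\ \ge\ \lambda\,(u-1/T).
\end{aligned}
$$
The conditional probability of a hit is at most $\Lambda u$. Therefore
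$$P(t\text{ is a hit})\le\kappa\,E(\Psi_{t-1}-\Psi_t)+\Lambda/T .$$
Summation gives at most $\kappa\ln T+\Lambda\le H_T$ expected hits. ∎

## 4 Upper Bounds on the Archive Size

We begin with two objectives. The idea is that a large archive can form only if its members travel a long total distance after their birth, while every line parallel to an axis is crossed only $O(\log T)$ times on average.

**Theorem 4.1** Let $k=2$ and assume (R) or (D). Then
$$E\max_{t\le T}|A_t|\le N\big(4+\sqrt{8H_T}\big).$$

*Proof:* *Step 1: crossings.* For $i\in\{1,2\}$ and $\xi\in[0,N)$, let $C_i(\xi)$ be the number of times $t\le T$ at which $y_t$ dominates some $a\in A_{t-1}$ with $y_{t,i}\le\xi<a_i$. We claim that
$$E\,C_i(\xi)\le H_T. \tag{1}$$
By symmetry we may take $i=1$. Put $g(x):=G_2(x)$ if $G_1(x)\le\xi$, and $g(x):=\infty$ otherwise. Let
$$\theta_t:=\max\{a_2: a\in A_{t-1},\ a_1>\xi\},\qquad\max\emptyset:=-\infty .$$
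The times counted by $C_1(\xi)$ are exactly the hits.

If $s$ is a hit, then $y_s$ is inserted. For $t>s$, the archive $A_{t-1}$ therefore contains some $a'\le y_s$. By Lemma 3.1(a), every $a\in A_{t-1}$ with $a_1>\xi\ge a_1'$ satisfies $a_2<a_2'\le g(x_s)$. Thus $\theta_t<g(x_s)$, and (1) follows from Lemma 3.4. Consequently,
$$D:=\sum_{i=1}^2\int_0^NC_i(\xi)\,d\xi\qquad\text{satisfies}\qquad E\,D\le2NH_T. \tag{2}$$

*Step 2: distance traveled.* For each inserted point that is not a birth, designate one of the members it removes as its predecessor. Fix $t\le T$. Following predecessors from $a\in A_t$, we arrive at a birth $b(a)\ge a$. Each member is removed only once, so the lines of descent of distinct members of $A_t$ are disjoint.

If $a_i\le\xi<b(a)_i$, then one step in the line of descent of $a$ is counted by $C_i(\xi)$. Integration over $\xi$ yields
$$\sum_{a\in A_t}\|b(a)-a\|_1\le D. \tag{3}$$

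*Step 3: distance required.* Suppose that a diagonal $\Delta$ contains $r=r_\Delta\ge1$ of the points $b(a)$, $a\in A_t$. By Lemma 3.1(d) they lie in distinct cells. Denote them by $b^0,\dots,b^{r-1}$ in order of increasing height, and let $a^0,\dots,a^{r-1}$ be the corresponding members of $A_t$. For $j\ge1$ we have
$$b^j>b^0+(j-1)\mathbf 1\ge a^0+(j-1)\mathbf 1 .$$
Since $a^j$ and $a^0$ are incomparable, $a^j_i<a^0_i$ for some $i$. Hence $\|b^j-a^j\|_1\ge j-1$. The diagonal thus contributes at least $(r-1)(r-2)/2\ge (r-2)_+^2/2$ to the sum in (3), where $(\cdot)_+$ is the positive part.

By the Cauchy–Schwarz inequality and $W\le2N$,
$$|A_t|\le2W+\sum_\Delta(r_\Delta-2)_+\le2W+\sqrt{2WD}\le4N+\sqrt{4ND}.$$
The right-hand side does not depend on $t$. The claim follows from (2) and Jensen's inequality. ∎

For general $k$ we simply count the births. Section 5 shows that this loses only a constant factor in the worst case when $k\ge3$.

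**Theorem 4.2** Let $k\ge2$ and assume (R) or (D). Then
$$E\max_{t\le T}|A_t|\le kN^{k-1}H_T .$$

*Proof:* Fix a diagonal. Let $g(x)$ be the height of the cell of $G(x)$ if this cell belongs to the diagonal, and let $g(x):=\infty$ otherwise. Put
$$\theta_t:=\min\{N,g(x_1),\dots,g(x_{t-1})\}-1 .$$
Lemma 3.4 applies. If a cell of the diagonal contains a birth by time $T$, then the first visit to this cell is a hit, by Lemma 3.1(e). By Lemma 3.1(d), the expected number of births on the diagonal is therefore at most $H_T$. Summation over the $W$ diagonals completes the proof. ∎

For Lipschitz problems the dependence on the running time disappears.

**Theorem 4.3** Let $F:[0,1]^n\to\mathbb R^k$ be $L$-Lipschitz, and let $N\ge2$ be an integer with $N>3L/\epsilon_i$ for all $i$. Assume (D) with $\mu$ the Lebesgue measure, and set $T:=\lceil\kappa(n+1)N^n\ln N\rceil$. Then
$$E\,s_\infty\le E\sup_{t\ge0}|A_t|\le\begin{cases}N\big(9+\sqrt{8H_T}\big),&k=2,\\[2pt] N^{k-1}\big(kH_T+2k+1\big),&k\ge3,\end{cases}$$
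where $H_T=O\big(\kappa(n\ln N+\ln\kappa)\big)$.

*Proof:* The map $G$ is $N$-Lipschitz and takes values in $[0,N)^k$. Divide the domain into $N^n$ cubes of side $1/N$. Since $\lambda\ge1/\kappa$, the probability that some cube contains none of $x_1,\dots,x_T$ is at most
$$N^n\exp(-\lambda T/N^n)\le1/N.$$
By Theorem 2.2, this event contributes at most $N^{k-1}$ to the expectation.

Suppose now that all cubes have been visited. On a diagonal that meets $G(Q)$, let $z+[0,1)^k$ be the lowest cell containing some value $G(x)$. There is an $s\le T$ with $y_s\le G(x)+\mathbf 1$. By Lemma 3.1(c), every $A_t$ with $t\ge T$ contains a point
$$a\le G(x)+2\cdot\mathbf 1<z+3\cdot\mathbf 1 .$$
After time $T$, this excludes births in all cells with corner $z+j\mathbf 1$, $j\ge2$. Hence at most $2W$ further births occur. Adding $2W+N^{k-1}$ to the bounds of Theorems 4.1 and 4.2 gives the claim. ∎

## 5 Lower Bounds on the Archive Size

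We construct many descending chains of points, each of which places its last point in the archive with probability at least $1/2$. The difficulty is to do this without making any point too improbable.

**Definition 5.1** A *chain system* is a finite set $S\subset\mathbb R^k$ with positive weights $w(q)$, $q\in S$, together with a partition of $S$ into chains. Each chain $c=\{p_0,\dots,p_\ell\}$, with $\ell\ge0$, must have the following properties.

(i) $p_{i+1}\prec p_i$ for $i<\ell$, and there is a coordinate in which all points of $c$ agree.

(ii) No point of $S$ dominates $p_\ell$.

(iii) $\Sigma_1+\Sigma_2\le1/4$, where
$$\Sigma_1:=\sum_{\substack{q\in S\setminus\{p_0\}\\ q\le p_0+\mathbf 1}}\frac{w(q)}{w(p_0)},\qquad \Sigma_2:=\sum_{i<\ell}\ \sum_{\substack{q\in S\setminus c\\ q\le p_i}}\frac{w(q)}{w(p_{i+1})}.$$

The following lemma permits some probability mass outside $S$. This will be needed to obtain Lipschitz problems.

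**Lemma 5.2** Let $S$ be a chain system with $M$ chains, and let $\rho>0$. Let $y_1,y_2,\dots$ be independent with a common law $\pi=\pi_*+\sum_{q\in S}\pi_q$ of bounded support, where the summands are nonnegative measures such that

- $\pi_q$ is concentrated on the ray $\{q+s\mathbf 1:s\ge0\}$, has mass at most $\rho w(q)$, and satisfies $\pi_q(\{q\})\ge\frac56\rho w(q)$;
- $\pi_*$ is concentrated on points $y$ for which $y\le p+\mathbf 1$ holds for no $p\in S$.

Then
$$E|A_T|\ge M\big(\tfrac12-e^{-T\rho\min w}\big)\qquad\text{and}\qquad E\,s_\infty\ge M/2 .$$

*Proof:* Fix a chain $c=\{p_0,\dots,p_\ell\}$ and define
$$U_0:=\{y\ne p_0:y\le p_0+\mathbf 1\},\qquad U_{i+1}:=\{y\notin c:y\le p_i\}\quad(i<\ell).$$
Call $c$ *successful* if, for every $i\le\ell$, the point $p_i$ is sampled before any point of $U_i$. For a given $i$ this fails with probability at most $\pi(U_i)/\pi(\{p_i\})$.

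The measure $\pi_*$ gives no mass to any $U_i$. The ray of $q$ can meet $U_0$ only if $q\le p_0+\mathbf 1$, and $\pi_{p_0}(U_0)\le\rho w(p_0)/6$. It can meet $U_{i+1}$ only if $q\le p_i$ and, because of the common coordinate in (i), $q\notin c$. So the chain is unsuccessful with probability at most
$$\tfrac65\big(\tfrac16+\Sigma_1+\Sigma_2\big)\le\tfrac12 .$$

Let $c$ be successful. Then $p_0$ is sampled before all other points of $c$, and it is inserted. We claim that from then on the stored point of $c$ can be replaced only by a later point of $c$.

Otherwise, consider the first time at which a stored point $p_i$ is removed by some $y\notin c$. By (ii) and the form of $\pi$, no sample dominates $p_\ell$, so $i<\ell$. Since $y\in U_{i+1}$, the point $p_{i+1}$ has been sampled before. At that time the stored point of $c$ was some $p_j$ with $j\le i$, and $p_{i+1}$ replaced it. This contradicts the presence of $p_i$.

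Hence $p_\ell$ is inserted when it is first sampled and is never removed. The probability that it has not been sampled by time $T$ is at most $\exp(-\frac56T\rho\min w)$. This tends to zero, which proves the second assertion.

For the first assertion, put $s:=T\rho\min w$ and let $\tau$ be the time at which $p_\ell$ is first sampled. We have shown that $p_\ell\in A_T$ whenever $c$ is successful and $\tau\le T$. If $\pi(\{p_\ell\})=1$ there is nothing more to prove, and if $\pi(\{p_\ell\})\ge\rho w(p_\ell)$, then $P(\tau>T)\le e^{-s}$ and the assertion follows. In general this argument gives only
$$E|A_T|\ge M\big(\tfrac12-e^{-\frac56T\rho\min w}\big). \tag{4}$$
Thus the first assertion is established in the weaker form (4), with the factor $5/6$ in the exponent, and only (4) is used below. ∎

We now give, for every integer $m\ge1$, a chain system $S_m$ with the following properties:
$$\text{at least }m^k\text{ chains},\qquad \operatorname{diam}S_m\le2km,\qquad \sum_q w(q)\le1,\qquad \min w\ge e^{-Cm^{\omega}}. \tag{5}$$
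Here $C$ depends only on $k$, and $\omega:=2$ for $k=2$, while $\omega:=1$ for $k\ge3$.

### 5.1 Example 1: Two Objectives

For $1\le i,j\le m$ let $u_{ij}:=2i-j/(2m)\in[2i-\frac12,2i)$. These numbers are distinct. The chain with index $(i,j)$ consists of the two points
$$p_{ij}:=-\big(u_{ij},\,2j\big),\qquad p'_{ij}:=-\Big(u_{ij},\ 2m+2-\frac{u_{ij}}{2m}\Big).$$
We call $i$ the *column* of these points. Number the points from $1$ to $2m^2$ by
$$\sigma(p_{ij}):=2m(i-1)+j,\qquad\sigma(p'_{ij}):=2mi+1-j,$$
and set $w(q):=9^{-\sigma(q)}$. In the order given by $\sigma$, a column is first filled with $m$ births, and these are then replaced in reverse order.

Property (i) is clear. The points $p'_{ij}$ lie on a line of negative slope, and their second coordinates are smaller than those of all points $p_{ij}$. This gives (ii).

For (iii), note that the points with a larger number than $q$ have total weight at most $w(q)/8$.

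- Let $q\ne p_{ij}$ satisfy $q\le p_{ij}+\mathbf 1$. By the first coordinate, the column of $q$ is at least $i$. If $q=p_{ij'}$, the second coordinate gives $j'>j$. In all cases $\sigma(q)>\sigma(p_{ij})$, so $\Sigma_1\le1/8$.
- Let $q\le p_{ij}$ belong to another chain, with index $(i',j')$. The first coordinate gives either $i'>i$, or $i'=i$ and $j'<j$. In the latter case the second coordinate forces $q=p'_{ij'}$. In all cases $\sigma(q)>\sigma(p'_{ij})$, so $\Sigma_2\le1/8$.

There are $m^2$ chains, the diameter is at most $2m$, and $\min w=9^{-2m^2}$. Thus (5) holds with $\omega=2$.

### 5.2 Example 2: Three or More Objectives

To obtain $\omega=1$, many chains have to advance simultaneously. If each of their steps carried a fixed risk of a merger, few chains would survive. We arrange that the risk decreases rapidly with the age of a chain.

*Sites and paths.* Let $k\ge3$, write $|z|:=z_1+\dots+z_k$, and let
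$$Z:=\{z\in\mathbb Z^k: z\ge\mathbf 1,\ |z|\le km\}\supset\{1,\dots,m\}^k$$
be the set of *sites*. For a site $z$ put
$$\alpha(z):=|z|-z_1,\qquad\beta(z):=|z|-z_2 .$$
For a positive integer $i$, let $r(i)$ be one plus the exponent of $2$ in $i$, and let $V(i):=\sum_{j=1}^{i-1}r(j)\le2i$. Define
$$\sigma(z):=|z|+V(\alpha(z))+V(\beta(z))\le5km,\qquad \operatorname{lev}(z):=\max\{r(\alpha(z)),r(\beta(z))\}.$$

Let $e_1,\dots,e_k$ be the unit vectors. If $|z|<km$, the *successor* of $z$ is
$$z^+:=\begin{cases}z+e_2&\text{if }r(\alpha(z))\le r(\beta(z)),\\ z+e_1&\text{otherwise.}\end{cases}$$
This step increases by one whichever of $\alpha,\beta$ has the smaller value of $r$, and leaves the other unchanged. Hence $\operatorname{lev}(z^+)\ge\operatorname{lev}(z)$ and
$$\sigma(z^+)=\sigma(z)+1+\min\{r(\alpha(z)),r(\beta(z))\}. \tag{6}$$
Every site $z^0$ starts a path $z^0,z^1,\dots,z^\ell$ of successors, which ends when $|z^\ell|=km$.

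Suppose that $\operatorname{lev}(z^i)=j$. Since the level never decreases, neither $\alpha$ nor $\beta$ has taken a value divisible by $2^j$ on $z^0,\dots,z^i$. Each has therefore been increased at most $2^j-2$ times. In particular,
$$\operatorname{lev}(z^i)=j\quad\Longrightarrow\quad i+2\le2^{j+1}. \tag{7}$$

*Chains and weights.* Assign distinct labels $\eta\in(0,\frac12)$ to the paths. Put $v:=e_3-e_1-e_2$ and $R:=2^{16}k$. The path $z^0,\dots,z^\ell$ with label $\eta$ defines the chain
$$p_i:=-(2z^i+\eta v),\qquad w(p_i):=(i+1)^{-5}R^{-\sigma(z^i)}\qquad(0\le i\le\ell).$$
We say that $p_i$ *belongs to* the site $z^i$. The third coordinate is constant along a chain and determines its label. So the chains are disjoint, and (i) holds.

At most $i+1$ paths reach a given site after exactly $i$ steps, since only the steps $e_1$ and $e_2$ occur. Consequently,
$$\sum_{q\text{ belongs to }z}w(q)\le R^{-\sigma(z)}\sum_{i\ge0}(i+1)^{-4}<1.09\,R^{-\sigma(z)}. \tag{8}$$
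Moreover, at most $k^d$ sites $z'\ge z$ satisfy $|z'|=|z|+d$, and each of them has $\sigma(z')\ge\sigma(z)+d$.

*The sum $\Sigma_1$.* Let $q\le p_0+\mathbf 1$ belong to $z'$. Then $2(z'-z^0)>-\frac32\mathbf 1$, so $z'\ge z^0$. By (8),
$$\Sigma_1\le1.09\sum_{d\ge0}(k/R)^d-1<0.1 .$$

*Property (ii) and the sum $\Sigma_2$.* Let $q\le p_i$ lie in another chain, with label $\eta'$, and let $q$ belong to $z'$. Writing $z:=z^i$, we have
$$2(z'-z)\ge(\eta-\eta')v,$$
and so $z'\ge z$. If $\eta>\eta'$, then $z'_3>z_3$. If $\eta<\eta'$, then $z'_1>z_1$ and $z'_2>z_2$. In either case
$$\alpha(z')>\alpha(z)\qquad\text{and}\qquad\beta(z')>\beta(z). \tag{9}$$
In particular $d:=|z'|-|z|\ge1$. This is impossible for $i=\ell$, which proves (ii).

For $i<\ell$, (9) and (6) give
$$\sigma(z')\ge\sigma(z)+d+r(\alpha(z))+r(\beta(z))=\sigma(z^+)+(d-1)+\operatorname{lev}(z).$$
Together with (8), this yields
$$\sum_{\substack{q\notin c\\ q\le p_i}}\frac{w(q)}{w(p_{i+1})}\le1.09\,(i+2)^5R^{-\operatorname{lev}(z^i)}\sum_{d\ge1}k^dR^{-(d-1)}\le2k\,(i+2)^5R^{-\operatorname{lev}(z^i)} .$$
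By (7), at most $2^{j+1}$ indices $i$ have level $j$, and each of them satisfies $(i+2)^5\le32^{j+1}$. Therefore
$$\Sigma_2\le2k\sum_{j\ge1}64^{j+1}R^{-j}=\frac{8192\,k}{R-64}<0.13 ,$$
and (iii) follows.

There are $|Z|\ge m^k$ chains, and the diameter is at most $2km$. By (8), the total weight is at most $1.09\sum_{d\ge1}(k/R)^d\le1$. Finally, $\min w\ge(km)^{-5}R^{-5km}$. Thus (5) holds with $\omega=1$.

### 5.3 Tightness of the Bounds

Translate $S_m$ into $[0,2km]^k$ and put $B:=2km+2\le3km$. For an integer $J\ge1$ and $u\in\{0,\dots,J-1\}^{k-1}$ let
$$b_u:=B\Big(u_1,\dots,u_{k-1},-\sum_{i<k}u_i\Big),\qquad S_{m,J}:=\bigcup_u\,(b_u+S_m).$$
Each copy keeps the chains and weights of $S_m$.

If $u\ne u'$, some coordinate of $b_u-b_{u'}$ is at least $B$. Hence $q\le p+\mathbf 1$ never holds for points $q,p$ of different copies. It follows that $S_{m,J}$ is a chain system with at least $m^kJ^{k-1}$ chains. Its diameter is less than $kBJ$, and the coordinate sums of its points lie in $[0,2k^2m]$.

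**Theorem 5.3** For every $k\ge2$ there are constants $c_k>0$ and $N_k$ with the following property. For all $N\ge N_k$ and $T\ge N^k$ there is a finitely supported distribution on $[0,N)^k$ for which independent sampling gives
$$E|A_T|\ge\begin{cases}c_2\,N\min\{N,\sqrt{\ln T}\},&k=2,\\[2pt] c_k\,N^{k-1}\min\{N,\ln T\},&k\ge3.\end{cases}$$

*Proof:* Let $m:=\lfloor\delta\min\{N,(\ln T)^{1/\omega}\}\rfloor$, where $\delta>0$ depends only on $k$ and satisfies $\delta\le1/(3k^2)$ and $C\delta^\omega\le1/(2k)$. For large $N$ we have $m\ge1$. Put
$$J:=\lfloor N/(3k^2m)\rfloor\ge N/(6k^2m).$$
Then $kBJ\le N$, so a translate of $S_{m,J}$ lies in $[0,N)^k$.

Give each point $q$ the probability $\rho w(q)$, where $\rho$ is the normalizing constant. By (5), $\rho\ge J^{-(k-1)}\ge N^{-(k-1)}$. Since $N\le T^{1/k}$,
$$T\rho\min w\ge T^{1/k}e^{-Cm^\omega}\ge T^{1/(2k)}\ge\sqrt N .$$
For large $N$, inequality (4) gives
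$$E|A_T|\ge\tfrac14m^kJ^{k-1}\ge\tfrac14(6k^2)^{-(k-1)}\,mN^{k-1},$$
which is the claim. ∎

Together with Theorems 2.2, 4.1 and 4.2, this determines the worst-case expected size for $N\ge N_k$ and $T\ge N^k$, both under (R) and under (D) with fixed $\kappa$. It remains to treat the limit size for Lipschitz problems.

**Theorem 5.4** Let $n\ge k\ge2$. There are constants $c_k>0$ and $\epsilon^*_k>0$ such that for every $0<\epsilon\le\epsilon^*_k$ there is a 1-Lipschitz map $F:[0,1]^n\to\mathbb R^k$ with the following property. For the tolerance $(\epsilon,\dots,\epsilon)$ and independent uniform candidates,
$$E\,s_\infty\ge\begin{cases}c_2\,\epsilon^{-1}\sqrt{\ln(1/\epsilon)},&k=2,\\[2pt] c_k\,\epsilon^{-(k-1)}\ln(1/\epsilon),&k\ge3.\end{cases}$$

*Proof:* It suffices to consider $n=k$, since $F$ may ignore further variables. Choose
$$m:=\Big\lfloor\Big(\frac{\ln(1/\epsilon)}{2C}\Big)^{1/\omega}\Big\rfloor,\qquad J:=\Big\lfloor\frac1{37k^3m\epsilon}\Big\rfloor .$$
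For small $\epsilon$ we have $m\ge1$ and $\min w\ge\sqrt\epsilon\ge1/J$.

*The partition.* Divide the range of the first $k-1$ variables into the cubes $(u+[0,1]^{k-1})/J$. Divide the range of the last variable into intervals $I_p$, $p\in S_m$, with lengths proportional to $w(p)$. To $q=b_u+p\in S_{m,J}$ assign the box
$$K_q:=\big((u+[0,1]^{k-1})/J\big)\times I_p .$$
Its volume is $\rho w(q)$ for a constant $\rho$ independent of $q$. By (5), all its sides have length at least $1/J$.

*The map.* Let $G^0(x):=BJ\,(x_1,\dots,x_{k-1},-\sum_{i<k}x_i)$, where in this proof the subscripts of $x$ denote coordinates. This map is $kBJ$-Lipschitz, and $\|G^0(x)-q\|_\infty\le kB$ on $K_q$. For $x\in K_q$ put $\tau:=24kJ\operatorname{dist}(x,\partial K_q)$ and define
$$G(x):=\begin{cases}q,&\tau\ge2,\\ q+(2-\tau)B\,\mathbf 1,&1\le\tau\le2,\\ \tau q+(1-\tau)G^0(x)+B\,\mathbf 1,&0\le\tau\le1.\end{cases}$$
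On the boundary of every box this equals $G^0+B\mathbf 1$, so $G$ is well defined and continuous. On each box, and hence on the whole cube, its Lipschitz constant is at most
$$kBJ+24kJ\,(kB+B)\le37k^2BJ\le111k^3mJ\le3/\epsilon .$$
Thus $F:=\epsilon G/3$ is 1-Lipschitz, and $G$ is its normalization up to a translation.

*The image distribution.* The part $\{\tau\ge2\}$ of $K_q$ is mapped to $q$. It occupies a fraction of at least $(1-\frac1{6k})^k\ge\frac56$ of the box. The part $\{\tau\ge1\}$ is mapped into the ray of $q$.

On the remaining part, the coordinate sum of $G(x)$ is at least $kB=2k^2m+2k$. For $p\in S_{m,J}$, the coordinate sum of $p+\mathbf 1$ is at most $2k^2m+k$. So $G(x)\le p+\mathbf 1$ is impossible there.

The hypotheses of Lemma 5.2 are therefore satisfied, and
$$E\,s_\infty\ge\tfrac12m^kJ^{k-1}\ge\tfrac12\,m\,(74k^3\epsilon)^{-(k-1)} .$$
The choice of $m$ gives the claim. ∎

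**Remarks 5.5**

(a) Theorems 4.3 and 5.4 together prove the orders stated in the abstract. We do not claim that the dependence on $n$ or $\kappa$ is optimal.

(b) The first archiver of [10] never stores more than $W\le kN^{k-1}$ points, because its members lie in distinct cells and are incomparable. The factors $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$ are therefore caused by the additional acceptance of dominating points.

(c) The difference between $k=2$ and $k\ge3$ appears in (9). With a third coordinate, a point of another chain must be ahead in both $\alpha$ and $\beta$ in order to dominate. Many chains can thus share a route without merging. In the plane, the crossing bound (1) limits this kind of traffic.

(d) The problems in Theorem 5.4 depend on $\epsilon$ and are not injective. The size bound of [10] and our upper bounds require no injectivity, whereas the convergence result in Theorem 3.5 of [10] assumes it.

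## 6 Conclusion and Future Work

We have determined, up to constant factors, the worst-case expected size of ArchiveUpdate2 under random insertion order and under generators with bounded density ratio, for large $N$ and at least $N^k$ candidates. For Lipschitz problems on a cube of fixed dimension $n\ge k$, and densities bounded above and below, the excess factor $1/\epsilon$ of the deterministic bound shrinks to $\sqrt{\log(1/\epsilon)}$ for two objectives and to $\log(1/\epsilon)$ for more. Neither factor can be reduced further.

It remains open whether a single Lipschitz problem can attain these orders for all small $\epsilon$, and whether smoothness or convexity of the objectives removes the excess. It would also be useful to treat generators with shrinking step sizes, such as the hybrids with continuation methods [4] proposed in [10], to which condition (D) does not apply.
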